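# A SHORT PROOF OF THE SECOND-ORDER NECESSARY CONDITIONS FOR OPTIMAL IMPULSIVE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A self-contained proof is given of the second-order conditions of Arutyunov and Pereira. They concern a fixed-time impulsive control problem with twice continuously differentiable data, a state-independent impulse matrix, endpoint constraints, and a control measure with values in a closed convex cone. No normality is assumed. The index bound and the curvature term are both obtained, and the set of multipliers is not convexified. A misprinted sign in the curvature term is corrected, and an example shows that the correction is necessary. The proof rests on two minimizations of a squared Euclidean norm plus a linear term.

**Keywords:** Impulsive control, abnormal minimizers, index of a quadratic form, second-order tangent set

## 1. INTRODUCTION

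This article gives a short proof of the main result, Theorem 2, of (Arutyunov and Pereira, 2005), referred to below as AP. That result concerns the problem

$$
\begin{aligned}
(P)\quad &\text{Minimize } e^0(x(t_0),x(t_1))\\
&\text{subject to } dx(t)=f(t,x(t),u(t))\,dt+G(t)\,d\mu(t),\quad t\in[t_0,t_1],\\
&\qquad e^1(x(t_0),x(t_1))\le 0,\quad e^2(x(t_0),x(t_1))=0,\quad \mu\in\mathcal M .
\end{aligned}
$$

The interval is fixed, $x(t)\in\mathbb R^n$, and $u\in L_\infty^m$. The control $\mu$ belongs to the space $C^{*q}$ of $\mathbb R^q$-valued Borel measures on $[t_0,t_1]$. The assumptions are those of AP:

- The maps $e^0,e^1,e^2$, with values in $\mathbb R,\mathbb R^{k_1},\mathbb R^{k_2}$, are of class $C^2$.
- For each $t$, the map $f$ is of class $C^2$ in $(x,u)$. Together with its derivatives of orders one and two, it is measurable in $t$ and bounded on bounded sets.
- The $n\times q$ matrix $G$ depends continuously on $t$.

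Let $M\subset\mathbb R^q$ be a closed convex cone, and let $M^0$ be the cone of vectors whose scalar product with every element of $M$ is nonnegative. Then $\mathcal M$ consists of the measures such that $\int_B\langle\phi,d\mu\rangle\ge0$ for all Borel sets $B$ and all continuous $M^0$-valued functions $\phi$. In AP the cone $M$ is also pointed, which is not needed here.

The theorem joins two lines of work. Multipliers of bounded index, which keep second-order conditions informative at abnormal points, are developed in (Arutyunov, 1998; Arutyunov, 2000) and applied to impulsive control in (Arutyunov *et al.*, 2003). The term that accounts for the curvature of the constraint set goes back to (Kawasaki, 1988; Cominetti, 1990).

AP outline a derivation from the abstract theorem of (Arutyunov and Pereira, 2006). As quoted in AP, that theorem provides a multiplier in the *convex hull* of the multipliers of bounded index. The control theorem asserts the existence of a multiplier that itself has bounded index, and this stronger assertion is proved here. No optimality condition from the literature is used, not even the first-order multiplier rule.

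Section 2 fixes the notation. Section 3 states the theorem and reduces it to an extremum principle. Section 4 proves that principle and compares the argument with earlier ones.

## 2. PRELIMINARY DEFINITIONS

A *process* is a point $p=(x_0,u,\mu)$ of $\mathcal P=\mathbb R^n\times L_\infty^m\times C^{*q}$. Its trajectory satisfies $x(t_0)=x_0$ and, for $t>t_0$,

$$x(t)=x_0+\int_{t_0}^t f(s,x(s),u(s))\,ds+J_\mu(t),\qquad J_\mu(t)=\int_{[t_0,t]}G\,d\mu .$$

Write $x_1=x(t_1)$. The process is *admissible* if it meets the constraints of $(P)$.

An admissible process $p^*=(x_0^*,u^*,\mu^*)$ is a *local minimizer* if, for every finite-dimensional subspace $E\subset\mathcal P$, it minimizes the cost among the admissible processes in some neighborhood of $p^*$ in $p^*+E$. Every local minimizer in the sense of AP has this property. As in AP, inactive inequalities are discarded, so that $e^1(x_0^*,x_1^*)=0$. Omitted arguments are evaluated along $p^*$.

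For $\lambda=(\lambda^0,\lambda^1,\lambda^2)$, put

$$l^\lambda=\lambda^0e^0+\langle\lambda^1,e^1\rangle+\langle\lambda^2,e^2\rangle,\qquad H=\langle\psi,f\rangle,$$

and define $\psi$ and $g_\lambda$ by

$$-\dot\psi=H_x,\qquad \psi(t_1)=-l^\lambda_{x_1},\qquad g_\lambda(t)=G(t)^T\psi(t).$$

The set $\Lambda$ consists of the unit vectors $\lambda$ that satisfy the *local maximum principle*:

$$
\begin{gathered}
\lambda^0\ge0,\quad \lambda^1\ge0,\quad \psi(t_0)=l^\lambda_{x_0},\quad H_u=0\ \text{ a.e.},\\
\langle g_\lambda(t),v\rangle\le0\ \ \forall (t,v)\in[t_0,t_1]\times M,\qquad
\Big\langle g_\lambda,\frac{d\mu^*}{d|\mu^*|}\Big\rangle=0\ \ |\mu^*|\text{-a.e.}
\end{gathered}\tag{1}
$$

Tangent sets are taken through finite-dimensional subspaces, as in AP. For a subset $C$ of a vector space, $w\in O^2_C(x,h)$ means that there are $\varepsilon_j\downarrow0$ and points $x_j\in C$, all in one finite-dimensional subspace, with

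$$x_j=x+\varepsilon_jh+\tfrac12\varepsilon_j^2w+o(\varepsilon_j^2).\tag{2}$$

The sequence $\varepsilon_j$ may depend on $w$. The cone $T_C(x)$ is defined in the same way by $x_j=x+\varepsilon_jh+o(\varepsilon_j)$.

A variation $\delta p=(\xi,\delta u,\delta\mu)\in\mathcal P$ determines $\delta x$ through

$$d(\delta x)=(f_x\delta x+f_u\delta u)\,dt+G\,d(\delta\mu),\qquad \delta x(t_0)=\xi .$$

Put $\delta e^i=e^i_{x_0}\xi+e^i_{x_1}\delta x_1$. The *critical cone* $\mathcal K_{cr}$ is given by

$$\delta e^0\le0,\qquad \delta e^1\le0,\qquad \delta e^2=0,\qquad \delta\mu\in T_{\mathcal M}(\mu^*).$$

Finally, let

$$\Omega_\lambda(\delta p)=\frac{\partial^2l^\lambda}{\partial(x_0,x_1)^2}[(\xi,\delta x_1)]^2-\int_{t_0}^{t_1}\frac{\partial^2H}{\partial(x,u)^2}[(\delta x,\delta u)]^2dt .$$

The *index* of a quadratic form on a vector space is the supremum of the dimensions of the subspaces on which it is negative definite.

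## 3. THE MAIN RESULT

Fix any linear subspace

$$\mathcal V\subset\mathbb R^n\times L_\infty^m\times\big(\mathcal M\cap(-\mathcal M)\big).$$

Let $k=k_1+k_2$ and $\mathcal A\,\delta p=(\delta e^1,\delta e^2)\in\mathbb R^k$. Define

$$\mathcal K_\pi=\mathcal V\cap\ker\mathcal A,\qquad d=k-\dim\mathcal A(\mathcal V),$$

$$\Lambda_a=\{\lambda\in\Lambda:\ \text{the index of }\Omega_\lambda\text{ on }\mathcal K_\pi\text{ is at most }d\}.$$

The set $\Lambda_a$ of AP corresponds to the following choice. Let $\pi$ be the orthogonal projection onto $M\cap(-M)$, and let $\delta_t$ be the unit mass at $t$. Then $\mathcal V$ consists of the variations with

$$\delta\mu=-\pi\,\delta w\,dt+\pi\eta\,\delta_{t_1},\qquad \delta w\in L_\infty^q,\quad \eta\in\mathbb R^q .$$

This is system (7) of AP, understood almost everywhere, with the terminal jump $G(t_1)\pi\eta$ included in $\delta x_1$ in both $\mathcal A$ and $\Omega_\lambda$. For a pointed cone, $\pi=0$. Side conditions on $(\delta w,\eta)$ can only lower the index and raise $d$, so the theorem remains valid if they are imposed.

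For a set $\mathcal T$ of measures, put $\sigma(g;\mathcal T)=\sup_{\nu\in\mathcal T}\int_{[t_0,t_1]}\langle g,d\nu\rangle$, with $\sup\emptyset=-\infty$.

**Theorem 1.** *Under the assumptions of Section 1, let $p^*$ be a local minimizer of $(P)$. Then $\Lambda_a\ne\emptyset$. Moreover, for every $\delta p=(\xi,\delta u,\delta\mu)\in\mathcal K_{cr}$ and every convex set $\mathcal T\subset O^2_{\mathcal M}(\mu^*,\delta\mu)$,*

$$\max_{\lambda\in\Lambda_a}\big\{\Omega_\lambda(\delta p)-\sigma(g_\lambda;\mathcal T)\big\}\ge0.\tag{3}$$

**Remark.** Two misprints of AP have been corrected. The two entries on the left of their transversality condition appear in reverse order. Also, their inequality (8) has $-g_\lambda$ in place of $g_\lambda$, although their abstract Theorem 3 has the sign used in (3).

The printed sign fails in the following example. On $[0,1]$, take $n=q=3$, $f=0$, $G=I$ and

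$$M=\{v:\ v_1\ge0,\ v_3\ge0,\ v_2^2\le v_1v_3\}.$$

Writing $v=x(1)$, minimize $v_3-v_2^2$ subject to $x(0)=0$ and $v_1=1$. Since $v\in M$, the measure $\mu^*=(1,0,0)dt$ is optimal. Conditions (1) force $g_\lambda=(0,0,-\lambda^0)$ and $\lambda^0>0$. The measures $(1,\varepsilon,\varepsilon^2)dt$ show that $\delta\mu=(0,1,0)dt$ gives a critical variation and that $\mathcal T=\{(0,0,2)dt\}$ is allowed. Here $\Omega_\lambda=\sigma(g_\lambda;\mathcal T)=-2\lambda^0$. Thus (3) holds with equality, while the printed sign gives $-4\lambda^0<0$.

**Proof of Theorem 1.** We apply Theorem 2, which is stated and proved independently in Section 4, and use the notation of that section.

*Derivatives of the endpoint map.* The continuous function $y$ that equals $x-J_\mu$ on $(t_0,t_1]$ solves

$$y(t)=x_0+\int_{t_0}^tf(s,y+J_\mu,u)\,ds .$$

The map $(x,u)\mapsto f(\cdot,x,u)$ is $C^2$ from $L_\infty$ to $L_1$. This follows from Taylor's formula, because uniform convergence of the arguments gives bounded pointwise convergence, hence $L_1$ convergence, of the derivatives of $f$. The linearization of the equation in $y$ is a uniquely solvable Volterra equation. By the implicit function theorem, $y$ and $x_1$ are $C^2$ functions of $p$ near $p^*$.

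Along $p^*+\varepsilon\,\delta p$, the first derivative of the trajectory at $\varepsilon=0$ is $\delta x$. Since $J_\mu$ is linear in $\mu$, the second derivative $\zeta$ solves

$$\dot\zeta=f_x\zeta+\frac{\partial^2f}{\partial(x,u)^2}[(\delta x,\delta u)]^2,\qquad\zeta(t_0)=0 .$$

Integrate $d\langle\psi,\delta x\rangle$ and $d\langle\psi,\zeta\rangle$ over $[t_0,t_1]$. The terms with $f_x$ cancel by the adjoint equation, and for every $\lambda$ we obtain

$$\frac{dl^\lambda}{d\varepsilon}\Big|_{0}=\langle l^\lambda_{x_0}-\psi(t_0),\xi\rangle-\int H_u\delta u\,dt-\int\langle g_\lambda,d(\delta\mu)\rangle,\qquad
\frac{d^2l^\lambda}{d\varepsilon^2}\Big|_{0}=\Omega_\lambda(\delta p).\tag{4}$$

*The abstract data.* Introduce slack variables $s=(s^0,s^1)\in\mathbb R^{1+k_1}$, and set

$$X=\mathcal P\times\mathbb R^{1+k_1},\qquad C=\{(\delta p,s):\mu^*+\delta\mu\in\mathcal M,\ s\ge0\},\qquad L=\mathcal V\times\{0\},$$

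$$\Phi(\delta p,s)=\big(e^0-e^0(x_0^*,x_1^*)+s^0,\ e^1+s^1,\ e^2\big)\in\mathbb R^N,\qquad N=k+1 .$$

Here the $e^i$ are evaluated at the endpoints of $p^*+\delta p$. Let $a=(1,0,\dots,0)$. A point of $C$ at which $\Phi=-\theta a$ with $\theta>0$ gives an admissible process of smaller cost. Hence assumption (H) of Section 4 holds.

*The inclusion $\Gamma\subset\Lambda_a$.* Let $\lambda\in\Gamma$, and combine condition (a) of Section 4 with (4). Varying $s$, $\xi$ and $\delta u$ gives the first line of (1). Taking $\delta\mu=v\delta_t$ with $v\in M$ gives $\langle g_\lambda(t),v\rangle\le0$. By the definition of $\mathcal M$, the measure $\langle g_\lambda,d\mu^*\rangle$ is then nonpositive. Taking $\delta\mu=-\mu^*$ shows that its total mass is nonnegative, so it vanishes. Thus $\lambda\in\Lambda$.

Identify $L$ with $\mathcal V$. The subspace $L_0=L\cap\ker A$ has codimension

$$\dim A(L)-\dim\mathcal A(\mathcal V)=(k+1-r)-(k-d)=d+1-r$$

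in $\mathcal K_\pi$. By condition (b) and (4), the index of $\Omega_\lambda$ on $L_0$ is at most $r-1$. Its index on $\mathcal K_\pi$ is therefore at most $d$. Hence $\Lambda_a\supset\Gamma\neq\emptyset$.

*The inequality.* For $\delta p\in\mathcal K_{cr}$, put $s=-(\delta e^0,\delta e^1)\ge0$ and $h=(\delta p,s)$, so that $Ah=0$. For $\nu\in\mathcal T$, the vector $w_\nu=((0,0,\nu),0)$ lies in $O^2_C(0,h)$. These vectors form a convex set. Theorem 2 gives one $\lambda\in\Gamma$ such that

$$0\le\langle\lambda,Q(h)+Aw_\nu\rangle=\Omega_\lambda(\delta p)-\int\langle g_\lambda,d\nu\rangle\qquad\forall\nu\in\mathcal T .$$

This proves (3). The maximum is attained because $\Lambda_a$ is compact and the expression in braces is upper semicontinuous in $\lambda$. ∎

## 4. AN EXTREMUM PRINCIPLE

Let $X$ be a real vector space. Let $C\subset X$ be a convex set that contains $0$ and has a closed intersection with every finite-dimensional subspace. Let $L$ be a linear subspace with $C+L=C$. Consider an $\mathbb R^N$-valued map $\Phi$ with $\Phi(0)=0$ and a unit vector $a\in\mathbb R^N$ such that:

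**(H)** In each finite-dimensional subspace of $X$, the origin has a neighborhood on which $\Phi$ is defined and of class $C^2$, and which contains no $x\in C$ with $\Phi(x)=-\theta a$, $\theta>0$.

The derivatives on these subspaces define a linear map $A=\Phi'(0)$ and a quadratic map $Q(x)=\Phi''(0)[x,x]$ on $X$. Put

$$L_0=L\cap\ker A,\qquad r=N-\dim A(L),\qquad K=\{\beta Ac:\ \beta\ge0,\ c\in C\}.$$

The set $K$ is a convex cone containing $A(L)$. Let $\Gamma$ be the set of unit vectors $\lambda\in\mathbb R^N$ such that

- **(a)** $\langle\lambda,Ac\rangle\ge0$ for each $c\in C$;
- **(b)** each $r$-dimensional subspace $Z\subset L_0$ contains some $z\neq0$ with $\langle\lambda,Q(z)\rangle\ge0$.

Condition (b) says that the index of $\langle\lambda,Q\rangle$ on $L_0$ is less than $r$. Each $c$ and each $Z$ imposes a closed condition on $\lambda$, so $\Gamma$ is compact.

**Theorem 2.** *Under these assumptions, $\Gamma\ne\emptyset$. If $Ah=0$ and $T\subset O^2_C(0,h)$ is convex, then some $\lambda\in\Gamma$ satisfies*

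$$\langle\lambda,Q(h)+Aw\rangle\ge0\qquad\forall w\in T.\tag{5}$$

The first lemma treats a single $w$. The second concerns quadratic maps and makes no use of optimality.

**Lemma 1.** *If $Ah=0$ and $w\in O^2_C(0,h)$, then $\langle\lambda,Q(h)+Aw\rangle\ge0$ for some $\lambda\in\Gamma$.*

**Proof.** The unit sphere is compact, so it suffices to satisfy the inequality together with (a) and (b) for finitely many $c$ and $Z$. Take $\varepsilon_j,x_j$ as in (2), with $x=0$. Choose a subspace $V\subset L$ that $A$ maps bijectively onto $A(L)$. We work in a finite-dimensional subspace, with a Euclidean norm, that contains $h$, $w$, all $x_j$, $V$, and the chosen $c$ and $Z$.

Let $B$ be a closed ball about $0$ in the interior of the neighborhood given by (H). We may assume $x_j\in B$. The map

$$\Phi_j(x)=\Phi(x)+(|x|^4+\varepsilon_j^3)\,a$$

has no zero on $C\cap B$, so we can choose $0<\gamma_j<\min_{C\cap B}|\Phi_j|^2$. Evaluation at $0$ gives $\gamma_j<\varepsilon_j^6$. Let $(y_j,\chi_j)$ minimize

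$$|\Phi_j(y)-\chi\,\Phi_j(x_j)|^2+\gamma_j\chi\qquad\text{over }(y,\chi)\in(C\cap B)\times[0,1],\tag{6}$$

and put $\rho_j=\Phi_j(y_j)-\chi_j\Phi_j(x_j)$.

The value of (6) at $(x_j,1)$ is $\gamma_j$. Hence $|\rho_j|^2\le\gamma_j$, and $\chi_j>0$ by the choice of $\gamma_j$. The derivative of (6) in $\chi$ is therefore nonpositive at the minimizer, that is,

$$2\langle\rho_j,\Phi_j(x_j)\rangle\ge\gamma_j>0 .$$

In particular $\rho_j\ne0$, and along a subsequence $\lambda_j=\rho_j/|\rho_j|$ converges to a unit vector $\lambda$. Since $Ah=0$, Taylor's formula gives $2\varepsilon_j^{-2}\Phi_j(x_j)\to Q(h)+Aw$. Thus $\langle\lambda,Q(h)+Aw\rangle\ge0$.

Next, $\Phi_j(y_j)\to0$, so every cluster point $y$ of $(y_j)$ satisfies $\Phi(y)=-|y|^4a$. By (H), $y_j\to0$. Consequently $y_j$ is interior to $B$ for large $j$, and $\Phi_j'(y_j)\to A$, $\Phi_j''(y_j)\to\Phi''(0)$. Differentiating (6) along the segment from $y_j$ to $c$ gives

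$$\langle\lambda_j,\Phi_j'(y_j)(c-y_j)\rangle\ge0 .$$

In the limit this is (a).

For $z\in Z\oplus V$, the whole line $y_j+\mathbb Rz$ lies in $C$. Differentiating (6) once and twice along it gives

$$\langle\lambda_j,\Phi_j'(y_j)z\rangle=0,\qquad |\Phi_j'(y_j)z|^2+\langle\rho_j,\Phi_j''(y_j)[z,z]\rangle\ge0 .$$

By the first relation, $\Phi_j'(y_j)$ maps the $N$-dimensional space $Z\oplus V$ into a hyperplane of $\mathbb R^N$. It therefore annihilates a unit vector $z_j\in Z\oplus V$. By the second relation, $\langle\lambda_j,\Phi_j''(y_j)[z_j,z_j]\rangle\ge0$. A cluster point $z$ of $(z_j)$ satisfies $|z|=1$, $\langle\lambda,Q(z)\rangle\ge0$ and $Az=0$. The last equality forces $z\in Z$, which proves (b). ∎

**Lemma 2.** *Let $h\in X$ and $P(y)=Q(h+y)-Q(h)$. Let $D\subset\mathbb R^N$ be nonempty and convex. If $0$ is not in the closure of $P(L_0)+D+K$, then some $\lambda\in\Gamma$ satisfies $\langle\lambda,b\rangle>0$ for all $b\in D$.*

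**Proof.** Choose $\gamma>0$ such that $|v|^2>\gamma$ for all $v$ in that closure. Let $S$ be the closure of

$$\{(\rho,t):\ 0\le t\le1,\ \rho\in P(L_0)+tD+K\}.$$

The function $|\rho|^2-\gamma t$ attains its minimum on $S$ at some point $(\rho,t)$. The minimum is nonpositive because $(0,0)\in S$. Take $(\rho_j,t_j)\to(\rho,t)$ with $t_j\in[0,1]$, $y_j\in L_0$ and $\rho_j\in P(y_j)+t_jD+K$.

Let $b\in D$ and $c\in C$. By convexity, $\rho_j+(1-t_j)b\in P(L_0)+D+K$. Thus $t=1$ would give $|\rho|^2>\gamma$ and a positive minimum, so $t<1$. For $0<s<1-t$, both $(\rho+sb,t+s)$ and $(\rho+sAc,t)$ belong to $S$. Differentiating at $s=0$ gives

$$2\langle\rho,b\rangle\ge\gamma,\qquad\langle\rho,Ac\rangle\ge0 .$$

Hence $\rho\ne0$, and $\lambda=\rho/|\rho|$ is positive on $D$ and satisfies (a). In particular $\rho\perp A(L)$, so $\mathbb R\rho+A(L)$ has codimension $r-1$.

Suppose that (b) fails for some $Z$, and fix a norm on $Z$. Then $\langle\rho,\cdot\rangle$ is negative on the compact set

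$$W=\operatorname{conv}\big(\{-\rho\}\cup\{Q(z):z\in Z,\ |z|=1\}\big).$$

So there is $\tau>0$ with $|\rho+\tau v|<|\rho|$ for all $v\in W$.

Since $\dim Z=r$, there are unit vectors $z_j\in Z$ and numbers $\alpha_j$ with $P'(y_j)z_j\in-\alpha_j\rho+A(L)$. After changing the sign of $z_j$ if necessary, $\alpha_j\ge0$. Let $s_j>0$ solve $\alpha_js_j+s_j^2=\tau$. Since $P$ is a polynomial of degree at most two,

$$P(y_j+s_jz_j)\in P(y_j)+\tau v_j+A(L),\qquad v_j=\frac{\alpha_js_j}{\tau}(-\rho)+\frac{s_j^2}{\tau}Q(z_j)\in W .$$

As $K+A(L)=K$, it follows that $(\rho_j+\tau v_j,t_j)\in S$. For a cluster point $v\in W$ of $(v_j)$ we get $(\rho+\tau v,t)\in S$. This contradicts the minimality of $(\rho,t)$. ∎

**Proof of Theorem 2.** Lemma 1 with $h=w=0$ shows that $\Gamma\neq\emptyset$. We may therefore assume $T\ne\emptyset$.

For $w\in T$ and $x_j$ as in (2), we have $Aw=\lim2\varepsilon_j^{-2}Ax_j$. By (a), $\langle\lambda,Aw\rangle\ge0$ for all $\lambda\in\Gamma$. So if some $\lambda\in\Gamma$ has $\langle\lambda,Q(h)\rangle\ge0$, it satisfies (5).

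Otherwise, by compactness, there is $\kappa>0$ with $\langle\lambda,Q(h)\rangle\le-\kappa$ for all $\lambda\in\Gamma$. Let $y\in L_0$, $w\in T$, $c\in C$ and $\beta\ge0$. For large $j$, the points

$$\big(1-\tfrac12\beta\varepsilon_j^2\big)x_j+\tfrac12\beta\varepsilon_j^2c+\varepsilon_jy$$

lie in $C$, and they show that $w+\beta c\in O^2_C(0,h+y)$. By Lemma 1, some $\lambda\in\Gamma$ is nonnegative on $Q(h+y)+Aw+\beta Ac$. Pairing with this unit vector gives, for every $\theta>0$,

$$|Q(h+y)+Aw+\beta Ac-\theta Q(h)|\ge\theta\kappa .$$

The bound does not depend on $y,w,c,\beta$. Hence Lemma 2 applies to $D=(1-\theta)Q(h)+A(T)$, and yields $\lambda_\theta\in\Gamma$ with

$$\langle\lambda_\theta,(1-\theta)Q(h)+Aw\rangle>0\qquad\forall w\in T .$$

Any cluster point of $\lambda_\theta$ as $\theta\downarrow0$ satisfies (5). ∎

**Remark.** The closest earlier arguments are the perturbation and penalty proofs in (Arutyunov, 1998; Arutyunov, 2000; Arutyunov and Pereira, 2006). Their internal structure is described here from memory. Three devices in Lemma 1 come from that work: the reduction to finite dimension by compactness, the quartic term, and the scalar $\chi$ multiplying the value at a comparison point.

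Other ideas are also borrowed. Taking a normalized residual as the multiplier is classical (McShane, 1973). The comparison of index with corank underlies the second-order open mapping theorem in (Agrachev and Sachkov, 2004, Chapter 20). The first half of the proof of Lemma 2 is an elementary form of the geometric idea in (Daneš, 1972; Clarke and Ledyaev, 1994).

The simplification has three sources:

- The small weight $\gamma_j$ in (6) makes the residual nonzero and gives the second-order inequality at once. No constrained auxiliary problem has to be penalized, so there is no limit in a penalty parameter.
- The index bound comes from a single kernel vector. No lemma on limits of subspaces of bounded codimension is needed.
- Convex sets $T$ are handled by Lemma 2 and the alternative on the sign of $\langle\lambda,Q(h)\rangle$, which appear to be new in this context. Lemma 1 and the minimax theorem would give (5) only for some $\lambda\in\operatorname{conv}\Gamma$, and such a vector may be zero or violate (b).

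The abstract theorem of (Arutyunov and Pereira, 2006) also allows nonconvex sets $C$. That case does not arise in $(P)$ and is not treated here.
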